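\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\NC}{\mathcal{NC}}
\newcommand{\DMRC}{\mathcal{DMRC}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\epsilon}{\varepsilon}

\title{Simple Circuit Simulation in MapReduce}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frei and Wada related Boolean circuits to deterministic MapReduce computations with local space $O(N^{1-\epsilon})$ and total space $O(N^{2(1-\epsilon)})$. They proved $\NC^1\subseteq\DMRC^0$ for $0<\epsilon\le 1/2$, and $\NC^{i+1}\subseteq\DMRC^i$ for $i\ge1$ and $0<\epsilon<1/2$. Here, as in their work, the input size $N$ includes the description of the witness, which is a bounded-width branching program in the first case and a circuit in the second. Their proof consists of two separate simulations, which draw on PRAM algorithms, prefix-sums, sorting, and a decomposition of the circuit by levels. We derive both inclusions from one elementary lemma about a single MapReduce round and use none of these tools. A logspace-uniform bounded-width branching program is evaluated in two rounds. For $\epsilon<1/2$, a logspace-uniform circuit of depth $T$, fan-in two, and arbitrary fan-out is evaluated by repeating one and the same round $O(1+T/\log N)$ times.
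\end{abstract}

\section{Introduction}
A MapReduce round is far more powerful than a layer of Boolean gates, so one expects a single round to do the work of many layers. Frei and Wada~\cite{FW,FWj} confirmed that logarithmically many layers per round can be achieved in the standard model. Most of their proof is devoted to bringing the right data to the right reducer without overloading any of them. In this paper, we show that a single map function takes care of this.

We first describe the problem, the earlier work, and our contribution. Section~\ref{sec:prelim} fixes the models and the input convention, Section~\ref{sec:sim} contains the proofs, and Section~\ref{sec:concl} points out what they leave open.

\subsection{Background and Motivation}
A MapReduce computation~\cite{DG} transforms a collection of key-value pairs in rounds. In each round, \emph{mappers} replace every pair by a list of new pairs, these are grouped by key, and every group is processed by its own \emph{reducer}. In the model of Karloff, Suri, and Vassilvitskii~\cite{KSV}, an input of size $N$ is processed with $O(N^{1-\epsilon})$ space per mapper or reducer and $O(N^{2(1-\epsilon)})$ space overall. The class $\DMRC^i$ consists of the problems solved deterministically in $O(\log^i N)$ such rounds.

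In a circuit of fan-in two, a gate is determined by the at most $2^s$ nodes that lie $s$ steps before it. These fit into one reducer even if $s$ is a small multiple of $\log N$. Two obstacles stand between this observation and an algorithm. First, one value may be needed by almost all gates, and thus in more copies than a mapper can hold. Second, a circuit does not come cut into layers, and its edges may skip any number of them.

\subsection{Related Work}
Two earlier simulations are closest to ours.
\begin{enumerate}
\item Roughgarden, Vassilvitskii, and Wang~\cite[Theorem~6.1]{RVW} turn the above observation into a short simulation of $\NC^1$. Their model supplies a separate machine for every gate, so the result does not address the bounds of~\cite{KSV}; see also the discussion by Nanongkai and Scquizzato~\cite[Section~3.1]{NS}.
\item Frei and Wada~\cite{FW,FWj} give the only proof known to us that meets these bounds. (We describe the full version of~\cite{FW}.) For $\NC^1$, they pass to branching programs and distribute the input bits by means of occurrence counts, prefix-sums, and split values. For the higher classes, they compute the levels of a bounded-degree circuit, sort the nodes by level, subdivide level-jumping edges, and assemble two kinds of subcircuits. Both parts rely on the simulation of PRAMs due to Goodrich, Sitchinava, and Zhang~\cite{GSZ}.
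\end{enumerate}

From these works we take the idea of advancing by $\Theta(\log N)$ layers at a time; the factor $1-2\epsilon$ that limits the step also appears in~\cite{FW}. Our other ingredients have precedents as well. Sending each datum directly to all reducers that need it is a \emph{mapping schema} in the sense of Afrati et al.~\cite{ASSU}. Computing many steps at once from a local neighborhood is known as \emph{round compression}; see Onak~\cite{O}. Combining about $\sqrt N$ partial results in a second round is how Fish et al.~\cite{FKLRT} recognize regular languages and how~\cite{FW} completes the evaluation of a branching program. Finally, machines that work out the wiring of a logspace-uniform network for themselves occur in~\cite{NCC}, where the network is a sorting network.

\subsection{Contribution}
We give a short proof of the following result.

\begin{theorem}[Frei and Wada]\label{thm:main}
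Let the input size $N$ count both the assignment and the description of the witness, as specified in Section~\ref{sec:model}.
\begin{enumerate}
\item[(a)] We have $\NC^1\subseteq\DMRC^0$ for $0<\epsilon\le1/2$. The witness may be any logspace-uniform family of bounded-width branching programs for the language.
\item[(b)] We have $\NC^{i+1}\subseteq\DMRC^i$ for all $i\ge1$ and $0<\epsilon<1/2$. The witness may be any logspace-uniform $\NC^{i+1}$ circuit family for the language.
\end{enumerate}
\end{theorem}

The proof avoids both obstacles. We use $m\in O(N^{1-\epsilon})$ reducers and send a value \emph{once per reducer} that needs it. Thus $m$ copies always suffice, whatever the fan-out, and one mapper can produce them. By uniformity, it can also find the recipients on its own. Moreover, we try to evaluate \emph{every node in every round}, so the algorithm never has to know on which level a node lies.

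Our argument for~(b) covers $i=0$ too, which the circuit simulation of~\cite{FW} does not. Branching programs therefore matter only at $\epsilon=1/2$. The single external result that we invoke is Barrington's theorem, and its only role is to provide the witness that Frei and Wada use in~(a).

\section{Preliminaries}\label{sec:prelim}
We write $[k]=\{0,\dots,k-1\}$ and $\N_+=\{1,2,\dots\}$. Logarithms are to base $2$.

\subsection{Models of Parallel Computation}\label{sec:circuits}
It costs nothing to let circuits compute over any fixed finite alphabet $\Sigma\supseteq\{0,1\}$. A \emph{circuit} is a directed acyclic graph on a node set $[S]$ with a designated output node $z$. The nodes $j\in[n]$ are \emph{input nodes} and carry the input bits $\val(j)=x_j$. Every other node $v$ is a \emph{gate} with two predecessors $\ell(v)$ and $r(v)$, which may coincide, and a function $f_v\colon\Sigma^2\to\Sigma$. Its value is
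\begin{equation}\label{eq:val}
\val(v)=f_v\bigl(\val(\ell(v)),\val(r(v))\bigr).
\end{equation}
The fan-out is unrestricted. For an input node $v$ we put $\ell(v)=r(v)=v$ and $f_v(a,b)=a$, so that~\eqref{eq:val} holds for all nodes. A circuit is \emph{Boolean} if $\Sigma=\{0,1\}$ and all gates compute $\vee$, $\wedge$, or $\neg$.

The \emph{height} $h(v)$ is $0$ for an input node and $1+\max\{h(\ell(v)),h(r(v))\}$ for a gate. The \emph{depth} of the circuit is the largest height. Expanding~\eqref{eq:val} recursively $s$ times expresses $\val(v)$ by a complete binary tree of depth $s$, the \emph{$s$-unfolding} of $v$. The set $P^s(v)$ of nodes at its leaves is given by $P^0(v)=\{v\}$ and $P^{s+1}(v)=P^s(\ell(v))\cup P^s(r(v))$. Induction on $s$ shows that
\begin{equation}\label{eq:cone}
1\le|P^s(v)|\le2^s
\qquad\text{and}\qquad
h(u)\le\max\{h(v)-s,\,0\}\quad\text{for all }u\in P^s(v).
\end{equation}

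A family of circuits, one for each input length $n$, is \emph{logspace-uniform} if the description of the $n$th circuit is computable from $1^n$ in logarithmic space. In particular, $S$ is polynomial in $n$. By regenerating the description as needed, we can compute $S$, $z$, $\ell(v)$, $r(v)$, and $f_v$ from $n$ and $v$ with $O(\log n)$ bits of memory and in time polynomial in $n$. We call such a computation a \emph{query}. (Our numbering of the nodes is no restriction, since nodes can be renumbered by counting in logarithmic space.) The class $\NC^i$ consists of the languages recognized by logspace-uniform Boolean circuits of depth $O(\log^i n)$.

\subsection{The MapReduce Model}\label{sec:model}
We use the model of~\cite{KSV} as presented in~\cite{FW}. A round applies a map function to each pair $\langle\mathit{key};\mathit{value}\rangle$ separately, which yields a multiset of pairs. For every key occurring in this multiset, a reducer receives all values with that key and outputs a multiset of pairs with the same key. These outputs form the input of the next round. Map and reduce functions are called \emph{primitives}. For a fixed $0<\epsilon\le1/2$ and input size $N\ge2$, a \emph{$\DMRC$-round} must satisfy two conditions:
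\begin{enumerate}
\item Each primitive runs on a deterministic RAM with $O(\log N)$-bit words, in $O(N^{1-\epsilon})$ words of space and in time polynomial in $N$. We charge its input and output to its space.
\item The outputs of all mappers together occupy $O(N^{2(1-\epsilon)})$ words.
\end{enumerate}
A problem is in $\DMRC^i$ if $O(\log^iN)$ such rounds solve it. Increasing $\epsilon$ only tightens the conditions. We may thus assume that $\epsilon$ is rational, so that primitives can calculate numbers such as $\lceil N^\epsilon\rceil$.

We adopt the input convention of~\cite[Sections~3.2 and~3.3]{FW}. The input consists of the \emph{assignment}, that is, the pairs $\langle j;(j,x_j)\rangle$ for $j\in[n]$, together with pairs describing the \emph{witness}, that is, the circuit or branching program to be evaluated. The number $N$ is their total size, written $N_{\mathrm O}+N_{\mathrm I}$ there, and the primitives know $n$ and $N$. In particular, $N$ is at least $n$ and at least the number of nodes or lines of the witness.

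Under this convention one could obtain the bare inclusions by padding the witness until a single reducer can do all the work. The substance of Theorem~\ref{thm:main} is that a \emph{given} witness is evaluated within the bounds set by its own size, and this is what we prove.

\section{Simulating Parallel Computations by MapReduce}\label{sec:sim}
Section~\ref{sec:tool} describes the one round that we need. We obtain Theorem~\ref{thm:main}(a) by running it twice in Section~\ref{sec:nc1}, and Theorem~\ref{thm:main}(b) by iterating it in Section~\ref{sec:nci}. Section~\ref{sec:nonuniform} is a supplement on nonuniform witnesses.

\subsection{A Technical Tool}\label{sec:tool}
Consider a circuit from a logspace-uniform family and an assignment to its inputs. A \emph{table} for a node set $K$ consists of one pair with value $(u,\val(u))$ for each $u\in K$; the keys are irrelevant. The assignment is a table for the nodes of height $0$. Our first map step always discards the description of the witness, since queries give access to it anyway.

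\begin{lemma}\label{lem:round}
Let $k,s\in\N_+$ with $m=k2^s\in O(N^{1-\epsilon})$, and let $W_0,\dots,W_{m-1}$ be disjoint sets of at most $k$ nodes each. Assume that a primitive can compute $k$, $s$, and any $W_q$ in space $O(m)$ and polynomial time. Then there is a $\DMRC$-round with at most $m$ reducers that turns a table for any set $K$ into a table for
\[
\{\,v\in W_0\cup\dots\cup W_{m-1}\mid P^s(v)\subseteq K\,\}.
\]
\end{lemma}

\begin{proof}
Let $I_q=\bigcup_{v\in W_q}P^s(v)$. By~\eqref{eq:cone}, we have $|I_q|\le k2^s=m$. We define the map function by
\[
\mu\bigl(\langle\,\cdot\,;(u,b)\rangle\bigr)=\{\,\langle q;(u,b)\rangle\mid q\in[m],\ u\in I_q\,\}.
\]
Reducer $q$ thus receives the values of the nodes in $K\cap I_q$. For each $v\in W_q$, it checks whether all values of $P^s(v)$ have arrived, which happens exactly if $P^s(v)\subseteq K$. If so, it evaluates the $s$-unfolding of $v$ and outputs $\langle q;(v,\val(v))\rangle$. This produces the required table. (A reducer that receives nothing is not run, but it owes no output because $P^s(v)\ne\emptyset$.)

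Every pair occupies $O(1)$ words. A mapper outputs at most $m$ pairs, and a reducer receives at most $m$ and outputs at most $k$. All mappers together output at most $\sum_q|I_q|\le m^2\in O(N^{2(1-\epsilon)})$ pairs. A mapper finds its recipients by traversing the $s$-unfoldings of the nodes of $W_0,\dots,W_{m-1}$, one after the other, and reducer $q$ traverses those of $W_q$. Done depth-first, this takes a stack of $O(s)$ words and $O(mk2^s)=O(m^2)$ queries. Both primitives therefore run in space $O(m)$ and polynomial time.
\end{proof}

\subsection{Simulating $\NC^1$}\label{sec:nc1}
A very shallow circuit can be handled by cutting it at half its depth.

\begin{theorem}\label{thm:two}
Let $0<\epsilon\le1/2$ and let $c\in\N_+$ be a constant. Logspace-uniform circuits of depth at most $\log N+c$ can be evaluated in two $\DMRC$-rounds.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:round} twice with $k=1$ and $s=\lceil(\log N+c)/2\rceil$. Then $h(z)\le2s$ and $m=2^s\in O(\sqrt N)\subseteq O(N^{1-\epsilon})$.

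In the first round, the sets $W_q$ are the singletons of the at most $m$ elements of $P^s(z)$ in increasing order, followed by empty sets. A primitive finds them by listing $P^s(z)$. By~\eqref{eq:cone}, each $v\in P^s(z)$ has height at most $s$, so $P^s(v)$ contains only input nodes. The round therefore turns the assignment into a table for $P^s(z)$. The second round, with $W_0=\{z\}$ and all other sets empty, yields $\val(z)$.
\end{proof}

A \emph{branching program} of width $w$ and length $t\ge1$ consists of $t$ \emph{lines} $(j,g_0,g_1)$, each with an index $j\in[n]$ and two maps $g_0,g_1\colon[w]\to[w]$, and of a set $F$ of such maps. On input $x$, the line $(j,g_0,g_1)$ selects $g_{x_j}$. The program accepts if the composition of the selected maps, in the order of the lines, belongs to $F$. Logspace uniformity is defined as for circuits, and \emph{bounded width} means that $w$ is constant. Barrington's theorem~\cite{B}, in the uniform version also used in~\cite{FW}, states that every language in $\NC^1$ is recognized by a logspace-uniform family of branching programs of width $5$ and polynomial length.

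\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Consider any logspace-uniform family of width-$w$ branching programs for the language. We read each program as a circuit over the alphabet consisting of $0$, $1$, and all maps $[w]\to[w]$. One gate per line selects the map, a balanced binary tree of gates composes the maps, and the output gate tests membership in $F$. These circuits are logspace-uniform, and their depth is $\lceil\log t\rceil+2\le\log N+3$ because $t\le N$. By Theorem~\ref{thm:two}, two rounds suffice.
\end{proof}

If a formula is acceptable as the witness, Barrington's theorem is not needed either. For an $\NC^1$ circuit with depth bound $D\in O(\log n)$, the $D$-unfolding of $z$ is a logspace-uniform formula of depth $D$ with $2^D$ leaves. With this witness we have $N\ge2^D$, and Theorem~\ref{thm:two} applies directly.

\subsection{Simulating $\NC^i$ For All $i\ge1$}\label{sec:nci}
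For $\epsilon<1/2$, there is enough room to work on all nodes at once.

\begin{theorem}\label{thm:general}
Let $0<\epsilon<1/2$ be rational. Logspace-uniform circuits with $S\le N$ nodes and depth at most $T$, where $T\ge1$, can be evaluated in $\lceil T/((1-2\epsilon)\log N)\rceil$ $\DMRC$-rounds.
\end{theorem}

\begin{proof}
Let $k=\lceil N^\epsilon\rceil$ and $s=\lceil(1-2\epsilon)\log N\rceil$. Then
\[
m=k2^s\le4N^{1-\epsilon}
\qquad\text{and}\qquad
km\ge N^{2\epsilon}N^{1-2\epsilon}=N\ge S.
\]
Hence the sets $W_q=\{v\in[S]\mid\lfloor v/k\rfloor=q\}$ for $q\in[m]$ satisfy the assumptions of Lemma~\ref{lem:round} and cover all nodes. Starting from the assignment, we repeat the round given by the lemma.

We claim that after $j$ rounds the table contains every node of height at most $js$. This is true for $j=0$. If it is true for $j$ and $h(v)\le(j+1)s$, then by~\eqref{eq:cone} all of $P^s(v)$ is in the table after round $j$, so $v$ is in the table after round $j+1$. The stated number of rounds therefore produces $\val(z)$. In the last round, the reducers suppress all other output.
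\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Since $n\le N$, an $\NC^{i+1}$ circuit family has a depth bound $T\in O(\log^{i+1}N)$. Theorem~\ref{thm:general} evaluates it in $O(\log^iN)$ rounds. This holds for every $i\ge0$.
\end{proof}

\subsection{Doing Without Uniformity}\label{sec:nonuniform}
The proof of Theorem~\ref{thm:main} is complete, as uniformity is part of the definition of $\NC^i$. The algorithms of~\cite{FW}, however, read the witness from the input and do not regenerate it. We show that the principle of one copy per reducer handles this setting too.

\begin{proposition}\label{prop:nonuniform}
The following holds for witnesses that are given in the input and need not be uniform.
\begin{enumerate}
\item[(a)] For $0<\epsilon\le1/2$, a bounded-width branching program with lines numbered by $[t]$ can be evaluated in $O(1)$ $\DMRC$-rounds.
\item[(b)] For $0<\epsilon<1/2$, a Boolean circuit with a known depth bound $T$ and nodes numbered as in Section~\ref{sec:circuits} can be evaluated in $O(\log N+T/\log N)$ $\DMRC$-rounds.
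\end{enumerate}
\end{proposition}

\begin{proof}
We keep $O(N)$ \emph{records} of $O(1)$ words, each under its own key, called its \emph{address}. We also keep $m\in O(N^{1-\epsilon})$ \emph{workers}, that is, reducers with fixed further keys that hold $O(m)$ words each. All these data are passed on from round to round.

In a \emph{lookup}, each worker outputs requests for at most $m$ distinct addresses, tagged with its own key. The next round sends each request to its address. The reducer there receives one record and at most $m$ requests, since no worker asks twice, and it outputs one tagged copy of the record per request. The following round delivers the copies. A lookup thus takes two rounds, $O(m)$ space per primitive, and $O(N+m^2)\subseteq O(N^{2(1-\epsilon)})$ space in total.

For~(a), let $m=\lceil\sqrt N\rceil$ and let the records be the input bits. Line $p$ goes to worker $\lfloor p/m\rfloor$. Each worker looks up the bits read by its at most $m$ lines and composes the selected maps. A final reducer receives $F$ and the at most $m$ numbered results, composes these in order, and decides.

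For~(b), take $k$, $s$, $m$, and $W_q$ from the proof of Theorem~\ref{thm:general}. The record of a node $v$ holds $\ell(v)$, $r(v)$, $f_v$, and $\val(v)$ once it is known. One round builds the records by sending the label, the incoming edges, and any input bit of $v$ to address $v$. Another round copies the records of $W_q$ to worker $q$. For $j=1,\dots,s$, this worker looks up the at most $m$ records of $\bigcup_{v\in W_q}P^j(v)$, whose addresses appear in the records from the preceding step. It now holds at most $\sum_{j=0}^sk2^j<2m$ records and knows the $s$-unfoldings of its nodes.

Each round of Theorem~\ref{thm:general} is then replaced by $O(1)$ rounds. Worker $q$ looks up $I_q$, acts as reducer $q$ does in Lemma~\ref{lem:round}, and sends the values it has computed to their addresses, where they are entered into the records. The total is $O(s+T/s)$ rounds, and $s\in\Theta(\log N)$.
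\end{proof}

\section{Conclusion and Research Opportunities}\label{sec:concl}
Both inclusions of Frei and Wada follow from a single kind of round, in which $m$ reducers receive at most $m$ values each. The argument uses the polynomial local time granted by the model, and we have made no attempt to keep that polynomial small.

Two questions are settled neither by the original proof nor by ours. The first is whether every given $\NC^{i+1}$ circuit family can be evaluated in $O(\log^iN)$ rounds at $\epsilon=1/2$, without changing the witness. Covering $\Theta(N)$ nodes in Lemma~\ref{lem:round} requires $m^2/2^s\in\Omega(N)$, which allows only a constant $s$ when $m\in O(\sqrt N)$. The second is whether the inclusions remain true if $N$ counts the assignment alone. The algorithms behind Theorem~\ref{thm:main} never read the description of the witness, but they do use the space that it contributes to the bounds.

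\end{document}
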